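# The design effect of cluster randomization under marginal additive and proportional subdistribution hazards models

Claude

*Autonomous unpublished manuscript*

## Abstract

Sample size formulas for cluster randomized trials imply a variance floor: with $n$ clusters per arm, the standard error stays of order $n^{-1/2}$ however large the cluster size $m$. We determine when this floor is real under marginal additive and proportional subdistribution hazards models. We consider two-arm trials in which cluster members are independent and identically distributed given an unspecified cluster effect. We construct a finite-sample confidence interval with a data-chosen time weight. Under a correct marginal model and bounded variation, positivity and follow-up conditions, its expected length is within a constant factor of the shortest possible at the true law. The floor exists if and only if a square-integrable reweighting of the clusters imitates a change in the treatment effect to first order.

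We then find the growth exponent of the design effect under shared frailty, for $m\le n$. In the proportional model with no treatment effect, the design effect is $m^{o(1)}$, rather than of order $m$, for every bounded nondegenerate frailty. For a frailty density with an exponential tail it is $m^{\gamma+o(1)}$, where $\gamma$ is the smallest value of a harmonic measure at the complex zeros of the frailty's Laplace transform. In this second case attainment is proved for administrative censoring and $m\le n/\log n$. Parallel results hold in the additive model, including for Gompertz baseline hazards.

## 1 Introduction

Cluster randomized trials often study a failure time that can be precluded by a competing event. The treatment effect is then commonly defined through the subdistribution hazard of Fine and Gray (1999), averaged over clusters. Zhou et al. (2012) developed the marginal proportional model, and Chen, Esserman and Li (2021) developed the marginal additive model. Both fit the model under working independence and use a sandwich variance. Chen et al. left open how much could be gained by precision weighting. Their application, the STRIDE trial, had 43 clusters per arm and about 63 members per cluster, so the question is of interest when the cluster size is comparable to the number of clusters.

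The existing literature suggests that little can be gained. Sample size formulas for clustered failure times contain a design effect that grows linearly in $m$ (Gangnon and Kosorok, 2004; see also Zhong and Cook, 2015). A linear design effect means that no recruitment within clusters can make up for having too few clusters (Hemming et al., 2011). Weighted estimating equations were introduced by Cai and Prentice (1995). In the work closest to ours, Gray and Li (2002) computed optimal piecewise constant weights for the marginal Cox model and found small gains except under extreme dependence. These analyses let the number of clusters grow while the cluster size stays bounded.

In this article we show that the linear design effect is often a property of the estimator and not of the trial. A marginal hazards model prescribes the shape of the treatment effect over time. If the differences between clusters cannot reproduce that shape, a time weight of varying sign can remove most of the cluster variation and retain the effect. We prove three results for two-arm trials with conditionally independent and identically distributed (i.i.d.) cluster members.

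1. Under the regularity conditions of Section 3, we find the shortest expected length of a valid confidence interval at a given law, up to constants that do not depend on $n$ or $m$. One interval attains it without knowing the dependence structure.
2. We give a necessary and sufficient condition for the variance floor.
3. We compute the exponent of the design effect for broad classes of shared frailty models, with no treatment effect in the proportional case. Every exponent in $[0,1]$ occurs. In the proportional model the gamma frailty has a floor, whereas every bounded nondegenerate frailty has exponent zero.

Data without competing causes are a special case, so the results also apply to the marginal Cox and additive hazards models.

Several of our tools are borrowed. That a signal outside the reproducing kernel space of the noise can be recovered exactly goes back to Grenander (1950). Regularized weighting of a continuum of moment conditions was studied by Carrasco and Florens (2000). Our benchmark is a local modulus of continuity in the sense of Donoho and Liu (1991) and Cai, Low and Xia (2013), and our allowance for misspecification follows Armstrong and Kolesár (2021). The weight is analyzed by the leave-one-out method of Zhang (2003). The exponents rest on the Bernstein–Walsh theory of approximation (Walsh, 1969).

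Section 2 defines the models, and Section 3 constructs the interval and states its optimality. Section 4 characterizes the design effect, Section 5 works out examples, and Section 6 discusses limitations. The theorems are proved in the Appendix.

## 2 Marginal subdistribution hazards models

Each arm $a\in\{0,1\}$ contains $n\ge3$ i.i.d. clusters of size $m$, and the arms are independent. Time is scaled so that the study ends at $1$. Each cluster has a latent effect $U$, whose law is arbitrary and may depend on the arm. We write $P_a$ and $E_a$ for probability and expectation in arm $a$.

Member $j$ has a failure time $T_j>0$, a cause $\epsilon_j$ and a censoring time $C_j\le1$. Given $U$, these triples are i.i.d. and $C_j$ is independent of $(T_j,\epsilon_j)$. We observe $T_j\wedge C_j$ and $\epsilon_j\mathbb I(T_j\le C_j)$. Thus censoring may be correlated within clusters and may depend on the arm and on $U$.

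For the cause of interest, define
$$F_U(t)=P(T\le t,\epsilon=1\mid U),\qquad S_U=1-F_U,$$
$$F_a=E_aF_U,\qquad S_a=1-F_a,\qquad d\Lambda_a(t)=\frac{dF_a(t)}{S_a(t-)}.$$
The marginal model is
$$d\Lambda_1=d\Lambda_0+\beta\,dB\quad\text{on }[0,1],\tag{1}$$
in one of two forms.

- **(A)** The additive model has $dB=z(t)\,dt$, where $z\ge0$ is known and bounded and $B(1)>0$. We put $\theta=1$.
- **(P)** The proportional model has $B=\Lambda_0$. We put $\theta=1+\beta$, the subdistribution hazard ratio.

Fix $K\ge2$ and a tolerance $\eta\in[0,n^{-1/2}]$ for departures from (1), and put $\delta=\eta+1/n$. Let $\mathcal E$ be the event that the largest follow-up time in a cluster is less than $1$ and that some member is censored at that time. Let $\mathcal P$ consist of all pairs $(P,\beta)$ such that, for $a=0,1$,
$$S_a(1)\ge \frac1K,\qquad 0<\theta\le K,\qquad P_a(\mathcal E)\le \frac1n,\qquad \int_0^1|d\Lambda_1-d\Lambda_0-\beta\,dB|\le\eta .$$
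An interval is *honest* if it covers $\beta$ with probability at least $1-\alpha$ for every $(P,\beta)\in\mathcal P$. The level $\alpha\in(0,1/2)$ is fixed throughout.

## 3 Estimation and inference for the treatment effect

### 3.1 An interval with a learned time weight

Let $G_i$ be the Aalen–Johansen (1978) estimator of the cause 1 cumulative incidence computed from cluster $i$ alone. It is held constant after the last follow-up time. Take three disjoint folds of $\ell=\lfloor n/3\rfloor$ clusters from each arm. Within a fold, let $\hat F_a$ be the average of the $G_i$ in arm $a$, and set
$$\hat q_a(t)=\min\Big\{2K,\frac1{1-\hat F_a(t-)}\Big\},\qquad d\hat\Lambda_a=\hat q_a\,d\hat F_a .$$
Put $\hat B=B$ in (A) and $\hat B=\hat\Lambda_0$ in (P). For a bounded weight $w$, the residual of cluster $i$ in arm $a$ is
$$\hat\xi_i(w)=\int_0^1 w\,\hat q_a\big[dG_i-\{1-G_i(t-)\}\,d\hat\Lambda_a\big].\tag{2}$$

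The first fold supplies pilot estimates, which we mark with a tilde.

The second fold selects the weight. Pair its clusters across arms by index. Let $x_i(w)$ be the treated residual minus the control residual in pair $i$, both computed from (2) with the pilot estimates $\tilde q_a$ and $\tilde\Lambda_a$. Let $M=\min(m,n)$, and let $\mathcal H$ be the space of step functions on $M$ equal bins. Define
$$\mathrm{pen}(w)=\frac{\|w\|_2^2}{M}+n\delta^2\|w\|_\infty^2,$$
$$\hat w=\arg\min\Big\{\frac1\ell\sum_{i=1}^\ell x_i(w)^2+\mathrm{pen}(w):\ w\in\mathcal H,\ \int w\,d\tilde B=1\Big\}.$$
Norms of functions are taken on $[0,1]$. This is a convex program, and we set $\hat w\equiv1$ if it is infeasible.

The third fold gives the interval. From its $2\ell$ clusters compute the sandwich variance $\hat W(w)=\ell^{-1}\sum_i\hat\xi_i(w)^2$ and the radius
$$\hat r(w)=\{\hat W(w)/n\}^{1/2}+\delta\|w\|_\infty .$$
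For a constant $c_\alpha$, let $\hat I$ be the set of $\beta$ with $0<\theta\le K$ such that
$$\Big|\int w\,(d\hat\Lambda_1-d\hat\Lambda_0-\beta\,d\hat B)\Big|\le c_\alpha\hat r(w)\quad\text{for both }w=\hat w\text{ and }w\equiv1 .\tag{3}$$
This set is an interval, possibly empty.

### 3.2 Optimality at each law

We use the following regularity conditions, in which $L\ge1$ need not be known.

- **(R1)** Model (1) holds exactly, and $F_U$ has a density $f_U$ almost surely. Also $S_a(1)\ge2/K$, $1/L\le\theta\le K/2$, $B(1)\ge1/L$ and $P_a(\mathcal E)\le1/(4n)$.
- **(R2)** Let $L_U$ be the supremum plus the total variation of $f_U$. Then $E_aL_U^2\le L$ and $P_a(L_U>Ln/M)\le L/n$. In (A), the supremum plus the total variation of $z$ is at most $L$.
- **(R3)** Either censoring is administrative, meaning that $C_j\equiv1$, or $P(T>1,C=1\mid U)\ge1/L$ almost surely.

Under the first alternative in (R3), $\mathcal E$ never occurs. Under the second, $P_a(\mathcal E)\le1/(4n)$ whenever $m\ge L\log(4n)$.

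Write $\lambda_a$ and $b$ for the densities of $\Lambda_a$ and $B$. A cluster in arm $a$ deviates from its arm through
$$\rho_U(t)=-\frac{d}{dt}\frac{S_U(t)}{S_a(t)}=\frac{f_U(t)-S_U(t)\lambda_a(t)}{S_a(t)},\qquad E_a\rho_U=0 .$$
For bounded $w$, define
$$V(w)=\sum_{a=0}^1E_a\Big(\int w\rho_U\Big)^2,\qquad \mathcal N(w)^2=V(w)+\frac{\|w\|_2^2}{m}+n\delta^2\|w\|_\infty^2,$$
$$\omega=n^{-1/2}\inf\Big\{\mathcal N(w):\int wb=1\Big\}.\tag{4}$$
The first term of $\mathcal N^2$ is the variation between clusters, and the second is the variation within clusters. The third accounts for misspecification and for kinds of cluster too rare to appear in the sample.

**Theorem 1.** *There is a choice of $c_\alpha$, depending only on $(\alpha,K)$, such that the following hold for all $n\ge3$, $m\ge1$ and $\eta\in[0,n^{-1/2}]$.*

*(a) The interval $\hat I$ is honest.*

*(b) At every law satisfying (R1)–(R3), its length satisfies $E|\hat I|\le C\omega$.*

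*(c) At every law satisfying (R1) and $\lambda_1\ge1/L$, every honest interval $I$ satisfies $E|I|\ge c\,\omega$.*

*The positive constants $c$ and $C$ depend only on $(\alpha,K,L)$.*

The proof is in Appendices A1–A4. The competing interval in (c) may be designed for the particular law at hand. Ignorance of the dependence structure therefore costs only a constant factor.

## 4 The design effect

We now fix the law of $F_U$ in each arm and study $\omega$. We assume that (1) holds, $S_a(1)>0$, $F_U$ is absolutely continuous, and $b$ is bounded and nonzero. Define the effective cluster size and the design effect by
$$m_*=(1/m+n\delta^2)^{-1},\qquad \mathcal D=n\,m_*\,\omega^2 .$$
If $\eta=0$, then $m_*\asymp\min(m,n)$. If also $m\le n$, then $\mathcal D\asymp nm\omega^2$. This compares the squared length of the best interval with its order, $1/(nm)$, for independent participants.

Since $\mathcal N(w)^2\ge\|w\|_2^2/m_*$ and a constant weight is feasible in (4), we always have $c\le\mathcal D\le Cm_*$. In this section limits are taken as $m_*\to\infty$, and constants may depend on the law.

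### 4.1 Existence of the variance floor

**Theorem 2.** *The limit of $n\omega^2$ exists. It is positive if and only if there are $g_a\in L^2(P_a)$ such that*
$$B(t)=\sum_{a=0}^1E_a\Big[g_a(U)\Big\{1-\frac{S_U(t)}{S_a(t)}\Big\}\Big],\qquad0\le t\le1.\tag{5}$$
*If the functions $1-S_U/S_a$ of both arms lie in a finite-dimensional linear space that does not contain $B$, then $\mathcal D$ is bounded.*

The proof is in Appendix A5. Each term on the right of (5) is the first-order change in a cumulative hazard caused by reweighting the clusters of that arm. The floor thus exists exactly when chance imbalance among clusters can imitate the treatment effect.

### 4.2 Exponents under shared frailty

Suppose that
$$S_U(t)=\exp\{-\nu H(t)-a\beta B(t)\},\tag{6}$$
where the frailty $\nu\ge0$ has the same law in both arms. The baseline $H(t)=\int_0^th$ is strictly increasing, and $h$ has bounded variation. In (A), $\beta$ is any value for which (6) is nonincreasing. In (P) we take $\beta=0$.

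Let $\mathcal L(u)=Ee^{-\nu u}$ and $J=[0,H(1)]$. Define $\psi$ on $J$ by $B=\psi\circ H$, and put $\Psi=\psi\mathcal L$. Thus
$$\psi=B\circ H^{-1}\ \text{ in (A)},\qquad \psi=-\log\mathcal L\ \text{ in (P)}.$$
We say that $\psi$ *has a second branch* if it is analytic on some subinterval of $J$ and can be continued from there, along a path in $\mathbb C$, to a point $u^*\in J$ at which the continued value differs from $\psi(u^*)$.

We say that $\nu$ has an *exponential tail of rate* $\sigma\in(0,\infty)$ if it has a density $p$ with $\log p(x)\sim-\sigma x$ as $x\to\infty$. Gamma and inverse Gaussian frailties are examples. In this case put
$$\Omega=\{u\in\mathbb C:\operatorname{Re}u>-\sigma/2\}.$$
Let $\mathfrak h$ be the bounded harmonic function on $\Omega\setminus J$ that equals $0$ on $J$ and $1$ on $\partial\Omega$. Equivalently, $\mathfrak h(u)$ is the probability that planar Brownian motion from $u$ reaches $\partial\Omega$ before $J$. Define
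$$\gamma=\sup\big\{y\in(0,1]:\Psi\text{ extends analytically to }\{\mathfrak h<y\}\big\},\tag{7}$$
with $\gamma=0$ if the set is empty.

We say that the *nearest singularities are logarithmic* if $0<\gamma<1$ and $\Psi$ continues across the curve $\{\mathfrak h=\gamma\}$ except at finitely many points $u_j$, near each of which
$$\Psi(u)=A_j(u)\log(u-u_j)+\text{an analytic function},$$
with $A_j$ analytic and not identically zero.

**Theorem 3.** *Assume (6).*

*(a) If all exponential moments of $\nu$ are finite and $\psi$ has a second branch, then $\mathcal D=m_*^{o(1)}$. If in addition $\nu$ is bounded, then $\mathcal D\le\exp(C\log m_*/\log\log m_*)$ for large $m_*$.*

*(b) If $\nu$ has an exponential tail, then $\mathcal D\ge m_*^{\gamma-o(1)}$. If in addition $\gamma=1$ or the nearest singularities are logarithmic, then*
$$\mathcal D=m_*^{\gamma+o(1)} .$$

The proof is in Appendix A6.

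To translate these statements into lengths of intervals, note that $L_U\le C(1+\nu)$ under (6) when $b$ has bounded variation. Hence (R2) holds for all $n,m$ when $\nu$ is bounded. It holds for $m\le n/\log n$ when $\nu$ has an exponential tail.

## 5 Examples

In this section we take $\eta=0$, $m\le n$ and $m\to\infty$.

### 5.1 The marginal Fine–Gray and Cox models

**Corollary 1.** *Consider (P) with $\beta=0$. Assume (R1) and (6), with $h$ bounded away from zero.*

*(a) If $\nu$ is bounded and nondegenerate and (R3) holds, then the shortest expected length of an honest interval is $(nm)^{-1/2}m^{o(1)}$.*

*(b) If $\nu$ has an exponential tail, censoring is administrative and $m\le n/\log n$, then that length is $(nm)^{-1/2}m^{\gamma/2+o(1)}$, where*
$$\gamma=\min\{\mathfrak h(u):u\in\Omega,\ \mathcal L(u)=0\},$$
*and $\gamma=1$ if $\mathcal L$ has no zero in $\Omega$.*

*In both cases $\hat I$ attains this length up to a constant factor.*

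*Proof.* In (a), $\mathcal L$ is entire of exponential type. If it had no zero, Hadamard's factorization would give $\mathcal L(u)=e^{-cu}$, and $\nu$ would be degenerate. Continuing $-\log\mathcal L$ around a zero produces a second branch.

In (b), the sets $\{\mathfrak h<y\}$ with $y<1$ are simply connected and relatively compact in $\Omega$, as shown in Appendix A6. Hence $-\mathcal L\log\mathcal L$ extends to such a set exactly when the set contains no zero of $\mathcal L$. There are no zeros on $J$ and finitely many on each level curve, and each zero is a logarithmic singularity. Theorems 1 and 3 now give both claims. ∎

The gamma frailty, a usual choice in simulation studies, has a true floor. Here $\mathcal L(u)=(1+u/\sigma)^{-\sigma}$, and differentiating in the shape parameter verifies (5) with $g_0=\sigma\log\nu$ and $g_1=0$.

By contrast, let $\nu$ be a standard exponential variable plus an independent Bernoulli$(1/2)$ variable. Then $\mathcal L(u)=(1+e^{-u})/\{2(1+u)\}$ vanishes at $i\pi$, so $0<\gamma<1$.

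### 5.2 The marginal additive model

*The simulation model of Chen et al.* With a cluster-level treatment indicator as the covariate, their model for the primary event is
$$S_U(t)=\{1-\pi_UB(t)\}e^{-a\beta B(t)},\qquad B(t)=1-e^{-t},$$
where $\pi_U\in(0,1)$ is random with mean $\bar\pi$. Then
$$1-S_U/S_a=(\pi_U-\bar\pi)\frac{B}{1-\bar\pi B}.$$
These functions lie in a one-dimensional space that does not contain $B$. By Theorem 2, $\omega\asymp(nm)^{-1/2}$, which is the rate for independent participants.

*Bounded frailty.* Take $z\equiv1$ in (6), so that $\psi=H^{-1}$. This function has a second branch for Gompertz hazards, for Weibull hazards with shape greater than one, and for positive nonconstant piecewise constant hazards. Each of these has $\mathcal D=m^{o(1)}$ for every bounded frailty.

*Gompertz baseline and exponential tail.* Take $z\equiv1$ and $h(t)=h_0e^{kt}$ with $k>0$. Then $\psi(u)=k^{-1}\log(1+ku/h_0)$ has one logarithmic singularity, at $-h_0/k$. Theorem 3(b) gives $\mathcal D=m^{\gamma+o(1)}$, with $\gamma=1$ if $h_0/k\ge\sigma/2$. Otherwise, with $y_0=\sigma/2$ and $y_1=\sigma/2+H(1)$,
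$$\gamma=1-\frac{\mathcal I(y_0-h_0/k)}{\mathcal I(y_0)},\qquad \mathcal I(x)=\int_0^x\frac{dy}{\sqrt{(y_0^2-y^2)(y_1^2-y^2)}} .$$
Indeed, $\operatorname{Re}\mathcal I(u+y_0)$ is bounded and harmonic on $\Omega\setminus J$, vanishes on $\partial\Omega$, and equals $\mathcal I(y_0)$ on $J$. Varying $h_0/k$ with $H(1)$ fixed produces every exponent in $(0,1)$.

## 6 Discussion

Under the conditions of Theorem 1, the precision available in a cluster randomized trial is given by (4). Its growth with cluster size is not determined by a single intracluster correlation. It depends on how well the variation between clusters can reproduce the time course of the treatment effect. Once $m$ exceeds $n$, further recruitment changes $\omega$ by at most a constant factor.

The results have several limitations. First, the gain uses the marginal model in an essential way. Formula (4) gives $\omega\ge\eta/\|b\|_1$, so the floor returns if departures of order $n^{-1/2}$ must be tolerated. An empty $\hat I$ rejects the class $\mathcal P$ at level $\alpha$, but a nonempty interval does not verify it.

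Second, Theorems 1 and 2 allow a treatment effect in both models, but the exponents for (P) are computed only at $\beta=0$. For unbounded frailties, attainment is proved only under administrative censoring.

Finally, we have treated two arms with equal cluster sizes and no further covariates. The constants, including $c_\alpha$, have not been optimized, and the exponents are asymptotic. The size of the gain in a trial such as STRIDE would require a numerical study.

## Appendix

Constants may change from line to line. In statements about all of $\mathcal P$ they depend only on $K$. We write $s=\sqrt n\,\omega$, and $\|\cdot\|_{L^2}$ denotes the root mean square of a random variable. A subscript minus denotes a left limit.

### A1 Preliminary lemmas

**Lemma 1.** *Each cluster has a random subdistribution function $G^*$ that equals $G$ outside $\mathcal E$ and satisfies $E(G^*\mid U)=F_U$. Under (R2) and (R3), every bounded $\phi$ satisfies*
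$$E\operatorname{Var}\Big(\int\phi\,dG^*\,\Big|\,U\Big)\le C\|\phi\|_2^2/m .$$

*Proof.* We use the martingale calculus of Andersen et al. (1993), conditionally on $U$. Let $\zeta$ be the largest follow-up time, $Y$ the number at risk, and $\hat D$ the all-cause Kaplan–Meier estimator. Obtain $G^*$ by adding to $G$ the measure
$$\hat D(\zeta)\,P(T\in dt,\epsilon=1\mid T>\zeta,U)\quad\text{on }(\zeta,1],$$
where $(T,\epsilon)$ is a new member. This measure vanishes outside $\mathcal E$, and $G^*(1)\le1$.

Let $A_1$ and $A$ be the cause 1 and all-cause cumulative hazards. Let $N_{j1}$, $N_j$ and $Y_j$ be the corresponding counting processes and the risk indicator of member $j$. Put
$$\mu(t)=E\{\phi(T)\mathbb I(\epsilon=1,T\le1)\mid T>t,U\},$$
with $\mu(t)=0$ if the conditioning event is null. Then $d\mu=\mu\,dA-\phi\,dA_1$. Also $dG=\hat D_-\sum_jdN_{j1}/Y$ and $d\hat D=-\hat D_-\sum_jdN_j/Y$. Integration by parts gives
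$$\int\phi\,dG^*=\int_0^\zeta\phi\,dG+\hat D(\zeta)\mu(\zeta)=\mu(0)+\sum_j\int_0^\zeta\frac{\hat D_-}{Y}\,dX_j,$$
where
$$dX_j=\phi\,(dN_{j1}-Y_j\,dA_1)-\mu\,(dN_j-Y_j\,dA).$$
The $X_j$ are square-integrable martingales and $\mu(0)=\int\phi\,dF_U$. This proves unbiasedness.

The $X_j$ are orthogonal, with $d\langle X_j\rangle=Y_j\,d\upsilon$ for a measure $\upsilon$ that depends on neither $m$ nor the censoring law. Applying the identity to one uncensored member gives
$$\int P(T\ge t\mid U)\,d\upsilon(t)\le\int\phi^2f_U .$$
Under the second alternative in (R3), $\upsilon$ therefore has mass at most $L\int\phi^2f_U$. The binomial law of $Y(t)$ gives $E\{\mathbb I(Y>0)/Y\mid U\}\le2L/m$. So the conditional variance is at most $2L^2m^{-1}\int\phi^2f_U$.

Under the first alternative, $G^*$ is an empirical distribution function and the same bound holds. Averaging over $U$ completes the proof. ∎

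Put $q_a(t)=1/S_a(t-)$, and define
$$\xi_i(w)=\int wq_a\{dG_i^*-(1-G^*_{i-})\,d\Lambda_a\},\qquad W(w)=\sum_aE_a\xi(w)^2 .$$
The $\xi_i(w)$ have mean zero and are bounded by $C\|w\|_\infty$.

Under (R1)–(R3), $E\{\xi(w)\mid U\}=\int w\rho_U$. Moreover, $\xi(w)$ is a constant plus $\int\phi\,dG^*$, where
$$\phi(t)=w(t)q_a(t)+\int_t^1wq_a\,d\Lambda_a,\qquad\|\phi\|_2\le C\|w\|_2 .$$
Lemma 1 then gives
$$W(w)\le V(w)+C\|w\|_2^2/m.\tag{8}$$

**Lemma 2.** *Throughout $\mathcal P$, for any fold and any fixed $w$ with $\|w\|_\infty\le1$,*
$$\Big\|\int w\,d(\hat\Lambda_a-\Lambda_a)-\frac1\ell\sum_{i\text{ in arm }a}\xi_i(w)\Big\|_{L^2}\le\frac Cn,\qquad\big\|\hat W(w)^{1/2}-W(w)^{1/2}\big\|_{L^2}\le\frac C{\sqrt n}.$$

*Proof.* The number of clusters in the fold for which $\mathcal E$ occurs has bounded second moment. Replacing each $G_i$ by $G_i^*$ therefore changes $\hat F_a$ and $\hat\Lambda_a$ in total variation by $O(1/n)$ in $L^2$. It changes each residual by $O(n^{-1/2})$ in $L^2$, uniformly over $\|w\|_\infty\le1$. We make this replacement and omit the arm index.

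Put $\Delta_i=G_i^*-F$ and $\Delta=\hat F-F$. Draw one point from each $G_i^*$, placing the remaining mass at infinity. The empirical distribution function of these i.i.d. points has conditional mean $\hat F$. The Jensen and Dvoretzky–Kiefer–Wolfowitz inequalities give $E\|\Delta\|_\infty^4\le C/n^2$.

Since $q\le K$ and truncation occurs at $2K$, we have $\hat q=q+q^2\Delta_-+O(\Delta_-^2)$. Thus
$$\int w\,d(\hat\Lambda-\Lambda)=\int wq\,d\Delta+\int wq^2\Delta_-\,dF+\int wq^2\Delta_-\,d\Delta+O(\|\Delta\|_\infty^2).$$
The first two terms sum to $\ell^{-1}\sum_i\xi_i(w)$. The third is $\ell^{-2}\sum_{i,j}\int wq^2\Delta_{i-}\,d\Delta_j$. Its summands are bounded, and for $i\ne j$ they have mean zero given either cluster. Its second moment is therefore $O(n^{-2})$. This proves the first bound.

Next,
$$\hat\xi_i-\xi_i=\int w(\hat q-q)\,dG_i^*-\int w(1-G_{i-}^*)(\hat q^2-q^2)\,d\hat F-\int w(1-G_{i-}^*)q^2\,d\Delta .\tag{9}$$
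The first two terms are $O(\|\Delta\|_\infty)$. Given cluster $i$, the last is $O(1/\ell)$ plus an average of independent, bounded, centered variables. Hence $\|\hat\xi_i-\xi_i\|_{L^2}\le Cn^{-1/2}$.

By the triangle inequality we may now replace $\hat W$ by $W^\circ=\ell^{-1}\sum_i\xi_i^2$, summed over both arms. This variable has mean $W$ and variance at most $CW/n$. If $W>0$, the inequality $|\sqrt{W^\circ}-\sqrt W|\le|W^\circ-W|/\sqrt W$ gives the second bound. If $W=0$, then $W^\circ=0$. ∎

For a linear functional $x$ on $\mathcal H$, let $\|x\|_*=\sup\{|x(w)|:w\in\mathcal H,\ \|w\|_2\le1\}$. For a signed measure, $\|\cdot\|_*^2$ is $M$ times the sum of the squared bin masses.

**Lemma 3.** *Let $x_1,\dots,x_\ell,x$ be i.i.d. linear functionals on $\mathcal H$. Suppose that $x(w)^2\le An\,\mathrm{pen}(w)$ for all $w$, and that $P(\|x\|_*^2>A\ell/M)\le A/n$. Let $\hat w$ minimize $\mathcal J(w)=\ell^{-1}\sum_ix_i(w)^2+\mathrm{pen}(w)$ over a fixed affine set containing a fixed $w_0$. Then*
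$$E\{x(\hat w)^2+\mathrm{pen}(\hat w)\}\le C_A\mathcal J_0,\qquad \mathcal J_0=Ex(w_0)^2+\mathrm{pen}(w_0).$$

*Proof.* Clearly $E\,\mathrm{pen}(\hat w)\le\mathcal J_0$. Let $w^+$ minimize $\mathcal J^+=\mathcal J+\ell^{-1}x(\cdot)^2$ over the same set. By exchangeability,
$$Ex(w^+)^2\le E\mathcal J^+(w^+)\le2\mathcal J_0 .$$
With $v=\hat w-w^+$, strong convexity gives
$$\mathcal J(w^+)\ge\mathcal J(\hat w)+\frac{\|v\|_2^2}{M},\qquad\mathcal J^+(\hat w)\ge\mathcal J^+(w^+)+\frac{\|v\|_2^2}M+\frac{x(v)^2}\ell .$$
Adding these yields $\|v\|_2^2\le(M/\ell)\,x(w^+)x(v)$. Therefore
$$|x(\hat w)|\le(1+M\|x\|_*^2/\ell)\,|x(w^+)| .$$
The event $\|x\|_*^2\le A\ell/M$ contributes at most $2(1+A)^2\mathcal J_0$ to $Ex(\hat w)^2$. Its complement is independent of $\hat w$ and contributes at most $A^2E\,\mathrm{pen}(\hat w)$. ∎

**Lemma 4.** *If $F_U$ is absolutely continuous, $S_a(1)>0$ and $b\neq0$, then*
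$$\frac s2\,b=\sum_aE_a(g_a\rho_U)+m^{-1/2}r_2+\sqrt n\,\delta\,r_1\tag{10}$$
*for some $g_a,r_2,r_1$ with $\sum_aE_ag_a^2\le1$, $\|r_2\|_2\le1$ and $\|r_1\|_1\le1$.*

*Proof.* The norms $\|\rho_U\|_1$ are uniformly bounded. The possible right-hand sides of (10) form a convex subset of $L^1[0,1]$ with nonempty interior. If $sb/2$ lay outside it, the Hahn–Banach theorem would give a nonzero bounded $w$ with
$$\frac s2\int wb\ \ge\ V(w)^{1/2}+m^{-1/2}\|w\|_2+\sqrt n\,\delta\|w\|_\infty\ \ge\ \mathcal N(w)>0 .$$
This contradicts $\mathcal N(w)\ge s\int wb$, which follows from (4). ∎

### A2 Proof of Theorem 1(a)

Condition on the first two folds, so that both weights are fixed. At the true $\beta$, the contrast in (3) differs by at most $\eta\|w\|_\infty$ from
$$\int w\,d(\hat\Lambda_1-\Lambda_1)-\theta\int w\,d(\hat\Lambda_0-\Lambda_0).$$
By Lemma 2, the root mean square of the contrast is at most $C[\{W(w)/n\}^{1/2}+\delta\|w\|_\infty]$.

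Apply Chebyshev's inequality to the contrast and to $\hat W^{1/2}-W^{1/2}$, for each of the two weights, with error probability $\alpha/4$ each time. Since $\delta\ge1/n$, the four resulting bounds imply (3) when $c_\alpha$ is large enough in terms of $(\alpha,K)$. ∎

### A3 Proof of Theorem 1(b)

Both $\|w\|_\infty/\sqrt n$ and $\|w\|_2/\sqrt M$ are at most $\mathcal N(w)$. In particular $s\ge cn^{-1/2}$. Put $Q(w)=W(w)+\mathrm{pen}(w)$. By (8), $Q\le C\mathcal N^2$.

*Step 1: the constant weight.* We always have $\hat r(1)\le Cn^{-1/2}$. Hence $|\hat I|\le Cn^{-1/2}$ unless $\hat B(1)<B(1)/2$. This exception occurs only in (P), has probability at most $C/n$ by Lemma 2, and leaves $|\hat I|\le K$. Thus every event $\mathcal A$ satisfies
$$E(|\hat I|\,\mathbb I_{\mathcal A})\le Cn^{-1/2}P(\mathcal A)+C/n.\tag{11}$$

*Step 2: binning.* Take $w$ with $\int wb=1$ and $\mathcal N(w)\le2s$. Let $w^\circ=\Pi w$, where $\Pi$ averages over bins. This projection increases neither norm of $w$.

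For a function $f$ of bounded variation, $\|f-\Pi f\|_2\le\mathrm{TV}(f)/\sqrt M$. Hence
$$\Big|\int(w^\circ-w)f\Big|\le\mathrm{TV}(f)\,\mathcal N(w).$$
Condition (R2) gives $\mathrm{TV}(\rho_U)\le C(1+L_U)$ and $\mathrm{TV}(b)\le C$. So, for some constant $C_1$,
$$\mathcal N(w^\circ)\le C_1s,\qquad\Big|\int w^\circ b-1\Big|\le C_1s .$$
If $s>1/(4C_1)$, then (11) already proves the result. Assume from now on that $s\le1/(4C_1)$.

*Step 3: the pilot estimates.* Apply Lemma 1 to the normalized bin indicators. Since $M\le m$, this gives $E\|G^*\|_*^2\le C$. By independence of the clusters, every fixed bounded $\phi$ then satisfies
$$E\|\phi\,d\Delta\|_*^2\le C\|\phi\|_\infty^2/n .$$
Use this bound in (9), conditioning on a cluster outside the pilot fold. Use it also in the identity $d\tilde\Lambda-d\Lambda=(\tilde q-q)\,d\tilde F+q\,d\Delta$. The errors from replacing $G$ by $G^*$ were bounded at the start of the proof of Lemma 2, and $\|\cdot\|_*$ is at most $\sqrt M$ times total variation.

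Write $E'$ for expectation given the pilot fold. We obtain a pilot-measurable $\Gamma\ge1$ with $E\Gamma^2\le C$ such that, for all $w\in\mathcal H$,
$$\big|\{E'x(w)^2\}^{1/2}-W(w)^{1/2}\big|\le\frac{\Gamma\|w\|_\infty}{\sqrt n},$$
$$\Big|\int w\,d(\tilde B-B)\Big|\le\frac{\Gamma\|w\|_\infty}{\sqrt n},\qquad\|\tilde F_a-F_a\|_*\le\frac\Gamma{\sqrt n}.$$
Consequently each of $Q(w)$ and $\tilde Q(w)=E'x(w)^2+\mathrm{pen}(w)$ is at most $3\Gamma^2$ times the other.

Let $\mathcal G=\{\Gamma\le1/(4C_1s)\}$, so that $P(\mathcal G^c)\le Cs$. On $\mathcal G$ we have $\int w^\circ d\tilde B\ge1/2$. Since $s\ge cn^{-1/2}$, we also have $\|\tilde F_a\|_*\le C$ there.

*Step 4: the conditions of Lemma 3.* The first condition follows from $|x(w)|\le C\|w\|_\infty$. Also, $\|x\|_*$ is at most a constant times the sum of $\|G\|_*$ and $\|\tilde F_a\|_*$ over the two arms. On $\mathcal G$ it therefore suffices to show that
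$$P(\|G\|_*^2>Cn/M)\le C/n .\tag{12}$$
If $M^2\le n$, this follows from $\|G\|_*^2\le M$.

Otherwise $m>\sqrt n$. Under administrative censoring, $G$ gives mass $1/m$ to each cause 1 failure. Under the other alternative in (R3), $Y(1)\ge m/(2L)$ except with probability $e^{-m/(8L)}\le C/n$, and each mass is then at most $2L/m$. Outside that exceptional event,
$$\|G\|_*^2\le CMm^{-2}(m+Z),$$
where $Z$ counts the ordered pairs of distinct members whose cause 1 failure times, observed or not, lie in the same bin.

Given $U$, each bin has probability at most $L_U/M$. Hence
$$E(Z\mid U)\le \frac{m^2L_U}{M},\qquad\operatorname{Var}(Z\mid U)\le C\Big(\frac{m^2L_U}{M}+\frac{m^3L_U^2}{M^2}\Big).$$
Chebyshev's inequality gives
$$P(MZ/m^2>L_U+n/M)\le\frac{CM^2}{mn^2}\le \frac Cn .$$
The tail bound in (R2) now proves (12).

*Step 5: the length.* On $\mathcal G$, apply Lemma 3 conditionally on the pilot fold, with $w_0=w^\circ/\int w^\circ d\tilde B$. It gives $E'\tilde Q(\hat w)\le C\Gamma^2s^2$. Hence
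$$E'\,\mathrm{pen}(\hat w)^{1/2}\le C\Gamma s,\qquad E'Q(\hat w)^{1/2}\le C\Gamma^2s .$$
Lemma 2 for the third fold, together with Step 3, now gives
$$E\{\hat r(\hat w)\mathbb I_{\mathcal G}\}\le C\omega,$$
$$E\Big\{\Big|\int\hat w\,d\hat B-1\Big|\mathbb I_{\mathcal G}\Big\}\le E\{(C+\Gamma)\,\mathrm{pen}(\hat w)^{1/2}\mathbb I_{\mathcal G}\}\le Cs .$$
The event $\mathcal A=\mathcal G^c\cup\{\int\hat w\,d\hat B<1/2\}$ thus has probability at most $Cs$. Outside it, $|\hat I|\le4c_\alpha\hat r(\hat w)$. By (11),
$$E|\hat I|\le C(\omega+sn^{-1/2}+1/n)\le C\omega .\qquad∎$$

### A4 Proof of Theorem 1(c)

We construct a member of $\mathcal P$ that is hard to distinguish from $P$ and has treatment effect $\beta'=\beta+\kappa\omega/2$, for a small constant $\kappa>0$. The constant weight shows that $\omega\le Cn^{-1/2}$.

*Step 1: truncation.* Divide (10) by $\sqrt n$. Set $g_a/\sqrt n$ to zero where its absolute value exceeds one, center the result, and call it $\bar g_a$. Set $r_2/\sqrt{nm}$ to zero where its absolute value exceeds one, and call the result $\bar r$. The discarded parts have $L^1$ norms at most $1/n$.

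Put $v_1=\bar g_1$ and $v_0=-\bar g_0/\theta$, and define
$$d_1=E_1(v_1\rho_U)+\bar r,\qquad d_0=E_0(v_0\rho_U).$$
The $v_a$ are bounded and centered, with $E_av_a^2\le C/n$. Moreover,
$$\|d_a\|_1\le Cn^{-1/2},\qquad\|d_1-\theta d_0-\omega b/2\|_1\le C\delta .\tag{13}$$

*Step 2: tilting.* Let $T^\circ=T$ if $\epsilon=1$ and $T\le1$, and let $T^\circ=\infty$ otherwise. Put $u_0=0$ and
$$u_1(T^\circ)=\frac{\bar r(T^\circ)}{\lambda_1(T^\circ)}\mathbb I(T^\circ\le1)-\int_0^{T^\circ\wedge1}\bar r .$$
This is a bounded integral with respect to the marginal martingale of $T^\circ$. It satisfies
$$E_1u_1=0,\qquad E_1u_1^2\le\frac L{nm},\qquad E_1\{u_1\mathbb I(T^\circ>t)\}=-S_1(t)\int_0^t\bar r .$$

Tilt the joint law of $(U,T,\epsilon)$ in arm $a$ by the density $1+\kappa\{v_a(U)+u_a(T^\circ)\}$. Generate a cluster by drawing $U$ from its new marginal law and then drawing the members independently from the new conditional law. Keep the censoring law given $U$.

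The likelihood ratio of $U$ is $1+\kappa\{v_a+E(u_a\mid U)\}$. The conditional likelihood ratio of a member differs from one by at most $C\kappa|u_a-E(u_a\mid U)|$. The squared Hellinger distance between the old and new cluster laws is therefore at most
$$C\kappa^2(E_av_a^2+mE_au_a^2)\le C\kappa^2/n .$$

The new marginal survival function is $S_a(t)\{1-\kappa\int_0^td_a\}$. Its hazard $\lambda_a'$ satisfies
$$\|\lambda_a'-\lambda_a-\kappa d_a\|_1\le C\kappa^2/n .$$
Let $b'$ and $\theta'$ correspond to the new law and to $\beta'$, and put $e=\lambda_1'-\lambda_0'-\beta'b'$. By (13), $\|e\|_1\le C\kappa\delta$. In (P) this also uses $\kappa\omega\|\lambda_0'-\lambda_0\|_1\le C\kappa^2/n$.

*Step 3: restoring the model.* Write $e^+$ and $e^-$ for the positive and negative parts of $e$. Give each cluster an independent shock time, with hazard on $[0,1]$ equal to
$$\frac{e^-}{n\delta}\ \text{ in arm 1},\qquad\frac{e^+}{\theta'n\delta}\ \text{ in arm 0}.$$
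If the shock occurs at $t\le1$, redefine $(T_j,\epsilon_j)=(t,1)$ for every member with $T_j^\circ>t$. Once the shock time is included in $U$, the sampling assumptions of Section 2 still hold.

The shock hazards add to the marginal subdistribution hazards. The departure from (1) therefore becomes $e\{1-1/(n\delta)\}$. Its $L^1$ norm is at most $C\kappa(\delta-1/n)$, which is at most $\eta$ for small $\kappa$.

A shock has probability at most $C\kappa/n$. So the final cluster law $P_a'$ is within squared Hellinger distance $C\kappa/n$ of $P_a$. For small $\kappa$, this gives
$$P_a'(\mathcal E)\le2P_a(\mathcal E)+C\kappa/n\le1/n .$$
The bounds on $S_a(1)$ and $\theta$ required in $\mathcal P$ also hold, by the slack in (R1). Thus $(P',\beta')\in\mathcal P$.

*Step 4: conclusion.* The two laws of the whole trial are within total variation distance $C\sqrt\kappa$. Under $P$, an honest interval therefore contains both $\beta$ and $\beta'$ with probability at least $1-2\alpha-C\sqrt\kappa$. For small $\kappa$ it follows that $E|I|\ge(1-2\alpha)\kappa\omega/4$. ∎

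### A5 Proof of Theorem 2

For every bounded $w$,
$$V(w)\le\mathcal N(w)^2\le V(w)+\|w\|_\infty^2/m_* .$$
Hence $s^2$ converges to $V_0=\inf\{V(w):\int wb=1\}$.

Condition (5) is equivalent to $b=\sum_aE_a(g_a\rho_U)$. If it holds, the Cauchy–Schwarz inequality gives $V_0\sum_aE_ag_a^2\ge1$.

Conversely, if $V_0>0$, then $(\int wb)^2\le V(w)/V_0$ for all bounded $w$. So $\int wb$ is a bounded linear functional of the pair of random variables $\int w\rho_U$, viewed in $L^2(P_0)\times L^2(P_1)$. The Riesz representation theorem supplies $g_0$ and $g_1$.

In the finite-dimensional case, the $\rho_U$ lie in a closed subspace of $L^1$ that does not contain $b$. The Hahn–Banach theorem gives a bounded $w$ with $V(w)=0$ and $\int wb=1$. Then $\mathcal D\le\|w\|_\infty^2$. ∎

### A6 Proof of Theorem 3

Under (6), $S_U/S_a=e^{-\nu H}/\mathcal L(H)$ in both arms. Integrate (10) over $[0,t]$, put $u=H(t)$, and multiply by $\mathcal L(u)$. This gives
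$$\sup_J\Big|\frac s2\Psi-\Xi\Big|\le2m_*^{-1/2},\qquad\Xi(u)=\sum_aE_a\big[g_a\{\mathcal L(u)-e^{-\nu u}\}\big].\tag{14}$$
The function $\Xi$ depends on $(n,m,\eta)$, but it always satisfies
$$|\Xi(u)|\le4\mathcal L(2\operatorname{Re}u)^{1/2}.\tag{15}$$
It is entire in part (a) and analytic on $\Omega$ in part (b). Recall that $\mathcal D=m_*s^2$.

*Part (a).* Let $e_k$ be the error of best uniform approximation of $\Psi$ on $J$ by polynomials of degree $k$. We first show that $\liminf e_k^{1/k}>0$.

Suppose instead that $e_k^{1/k}\to0$ along a subsequence, with best approximants $p_k$. These polynomials are uniformly bounded on $J$. By Bernstein's growth inequality, they are bounded by $C^k$ on any fixed bounded subset of $\mathbb C$.

Take a disc on which $\Psi$ is analytic, and slit it along a segment of $J$. The two-constants theorem gives $\sup|p_k-\Psi|^{1/k}\to0$ on a smaller disc. The three-circles theorem carries this conclusion along a finite chain of discs covering the continuation path. Hence $p_k(u^*)$ converges to the continued value of $\Psi$. It also converges to $\Psi(u^*)$. These two values differ because $\mathcal L(u^*)>0$, a contradiction.

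So $e_k\ge c^k$ for some $c\in(0,1)$ and all large $k$. By (15) and Cauchy's estimates, for every $A>1$ the Taylor polynomial of $\Xi$ of degree $k$ has error at most $C_AA^{-k}$ on $J$. Then (14) gives
$$s\,c^k\le4m_*^{-1/2}+2C_AA^{-k}.$$
Choose $k=\lceil\log m_*/(2\log A)\rceil$. This yields $\mathcal D\le C_A'\,m_*^{\log(1/c)/\log A}$. Since $A$ is arbitrary, $\mathcal D=m_*^{o(1)}$.

If $\nu$ is bounded, then (15) is at most $4e^{C|u|}$, and the Taylor error is at most $(C/k)^k$. Taking $k$ to be a sufficiently large multiple of $\log m_*/\log\log m_*$ gives the second claim.

*Part (b): a conformal coordinate.* Map $\Omega\setminus J$ conformally onto an annulus $1<|\zeta|<R$, with $J$ corresponding to the inner circle. By symmetry we may choose the map to commute with complex conjugation. Then $\Phi=(\zeta+\zeta^{-1})/2$ has the same real boundary values on both sides of $J$. It extends to a conformal map of $\Omega$ onto the interior of an ellipse, with $\Phi(J)=[-1,1]$.

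We have $\mathfrak h=\log|\zeta|/\log R$. Thus $\{\mathfrak h<y\}$ corresponds to the interior of the Bernstein ellipse with parameter $R^y$. For $y<1$ it is simply connected and relatively compact in $\Omega$.

We expand functions on $J$ in the Chebyshev polynomials $\mathsf T_k(\Phi)$ and use two classical bounds. The $k$th coefficient of a function is at most twice its supremum on $J$. If the function is analytic and bounded by $A$ on $\{\mathfrak h<y\}$, the coefficient is at most $2AR^{-yk}$.

*Part (b): the upper bound.* If $\gamma=1$, use $\mathcal D\le Cm_*$. Otherwise suppose that the nearest singularities are logarithmic, and let $a_k$ be the Chebyshev coefficients of $\Psi$. For every $y<1$, (14) and (15) give
$$s|a_k|\le Cm_*^{-1/2}+C_yR^{-yk}.\tag{16}$$

The series $\sum a_k\zeta^{-k}$ is analytic for $|\zeta|>R^{-\gamma}$. Hence the series $\sum a_k\zeta^k$ has, on its circle of convergence $|\zeta|=R^\gamma$, just finitely many singularities $\zeta_1,\dots,\zeta_N$, all logarithmic. Let $l$ be the smallest order of vanishing of the factors $A_j$ at these points.

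Darboux's method (Flajolet and Sedgewick, 2009, Theorem VI.5) says that the coefficient contributions of the singularities add. Here it gives
$$a_k=k^{-l-1}R^{-\gamma k}\Big\{\sum_{j=1}^Nc_j\big(\zeta_j/|\zeta_j|\big)^{-k}+o(1)\Big\},$$
where the $c_j$ are not all zero. The Vandermonde matrix of the distinct numbers $\zeta_j/|\zeta_j|$ is invertible. So among any $N$ consecutive values of $k$ there is one at which the sum exceeds a fixed positive constant in absolute value.

Choose such a $k$ among the first $N$ integers above $\log m_*/(2y\log R)$. Then (16) gives
$$\mathcal D\le C|a_k|^{-2}\le m_*^{\gamma/y+o(1)} .$$
Now let $y\uparrow1$.

*Part (b): the lower bound.* If $\gamma=0$, use $\mathcal D\ge c$. Otherwise fix $\sigma'>\sigma$, and let $\Omega'$, $\mathfrak h'$, $R'$ and $\Phi_{\sigma'}$ be the objects above with $\sigma'$ in place of $\sigma$.

Brownian motion started in $\Omega'\setminus\Omega$ reaches $\partial\Omega'$ before the imaginary axis with probability at least $\sigma/\sigma'$. Hence $\mathfrak h'\ge\sigma/\sigma'$ on $\Omega'\setminus\Omega$, and $\mathfrak h'\ge(\sigma/\sigma')\mathfrak h$ on $\Omega$. For $0<y<\gamma\sigma/\sigma'$, the function $\Psi$ is therefore analytic in a neighborhood of $\{\mathfrak h'\le y\}$.

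Choose $x_0\ge0$ such that $p(x)\ge e^{-\sigma'x}$ for $x\ge x_0$. Put
$$\chi(u)=\frac{e^{-x_0u}}{u+\sigma'},$$
which is analytic and has no zeros on $\Omega'$. Let $\Psi_k$ be the Chebyshev partial sum of degree $k$ of $\Psi/\chi$ in the coordinate $\Phi_{\sigma'}$. The coefficient bound, together with $|\mathsf T_j'|\le j^2$ on $[-1,1]$, gives
$$\sup_{\Omega'}|\Psi_k|\le C(R')^{(1-y)k},\qquad\|\Psi-\chi\Psi_k\|_{C^1(J)}\le Ck^2(R')^{-yk}.$$

The function $\Psi_k(u)/(u+\sigma')$ belongs to the Hardy space $H^2$ of the half-plane $\Omega'$, with norm at most $C\sup_{\Omega'}|\Psi_k|$. By the Paley–Wiener theorem there is a real function $\varphi$ with
$$\chi(u)\Psi_k(u)=\int_{x_0}^\infty\varphi(x)e^{-xu}\,dx,\qquad\int_{x_0}^\infty\varphi(x)^2e^{\sigma'x}\,dx\le C(R')^{2(1-y)k}.$$
Define $g(\nu)=-\varphi(\nu)/p(\nu)$ for $\nu\ge x_0$, and $g(\nu)=0$ otherwise. Then $\|g\|_{L^2}\le C(R')^{(1-y)k}$, and
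$$b-E_0(g\rho_U)=\frac d{dt}\,\frac{(\Psi-\chi\Psi_k)(H(t))}{\mathcal L(H(t))}.$$
The right-hand side is bounded by $Ck^2(R')^{-yk}$.

Every bounded $w$ with $\int wb=1$ therefore satisfies
$$1\le C(R')^{(1-y)k}V(w)^{1/2}+Ck^2(R')^{-yk}\|w\|_2\le C\mathcal N(w)\big\{(R')^{(1-y)k}+k^2(R')^{-yk}m_*^{1/2}\big\}.$$
Choose $k$ with $(R')^k\asymp m_*^{1/2}$. This gives $\mathcal D\ge c\,m_*^{y}/(\log m_*)^4$. Letting $y\uparrow\gamma\sigma/\sigma'$ and then $\sigma'\downarrow\sigma$ completes the proof. ∎

## References

Aalen, O. O. and Johansen, S. (1978). An empirical transition matrix for non-homogeneous Markov chains based on censored observations. *Scandinavian Journal of Statistics* 5, 141–150.

Andersen, P. K., Borgan, Ø., Gill, R. D. and Keiding, N. (1993). *Statistical Models Based on Counting Processes.* Springer.

Armstrong, T. B. and Kolesár, M. (2021). Sensitivity analysis using approximate moment condition models. *Quantitative Economics* 12, 77–108.

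Cai, J. and Prentice, R. L. (1995). Estimating equations for hazard ratio parameters based on correlated failure time data. *Biometrika* 82, 151–164.

Cai, T. T., Low, M. G. and Xia, Y. (2013). Adaptive confidence intervals for regression functions under shape constraints. *Annals of Statistics* 41, 722–750.

Carrasco, M. and Florens, J.-P. (2000). Generalization of GMM to a continuum of moment conditions. *Econometric Theory* 16, 797–834.

Chen, X., Esserman, D. and Li, F. (2021). Competing risks regression for clustered survival data via the marginal additive subdistribution hazards model. arXiv:2109.06348.

Donoho, D. L. and Liu, R. C. (1991). Geometrizing rates of convergence, II. *Annals of Statistics* 19, 633–667.

Fine, J. P. and Gray, R. J. (1999). A proportional hazards model for the subdistribution of a competing risk. *Journal of the American Statistical Association* 94, 496–509.

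Flajolet, P. and Sedgewick, R. (2009). *Analytic Combinatorics.* Cambridge University Press.

Gangnon, R. E. and Kosorok, M. R. (2004). Sample-size formula for clustered survival data using weighted log-rank statistics. *Biometrika* 91, 263–275.

Gray, R. J. and Li, Y. (2002). Optimal weight functions for marginal proportional hazards analysis of clustered failure time data. *Lifetime Data Analysis* 8, 5–19.

Grenander, U. (1950). Stochastic processes and statistical inference. *Arkiv för Matematik* 1, 195–277.

Hemming, K., Girling, A. J., Sitch, A. J., Marsh, J. and Lilford, R. J. (2011). Sample size calculations for cluster randomised controlled trials with a fixed number of clusters. *BMC Medical Research Methodology* 11, 102.

Walsh, J. L. (1969). *Interpolation and Approximation by Rational Functions in the Complex Domain*, 5th edition. American Mathematical Society.

Zhang, T. (2003). Leave-one-out bounds for kernel methods. *Neural Computation* 15, 1397–1437.

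Zhong, Y. and Cook, R. J. (2015). Sample size and robust marginal methods for cluster-randomized trials with censored event times. *Statistics in Medicine* 34, 901–923.

Zhou, B., Fine, J., Latouche, A. and Labopin, M. (2012). Competing risks regression for clustered data. *Biostatistics* 13, 371–383.
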